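# Sharp Bayes Risk Bounds for Count-Min Sketches of Polylogarithmic Depth under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian treatment of the count-min sketch keeps the data structure and uses the prior only at query time. We ask how accurate this can be for an arbitrary prior. We consider squared error on the count vector, a finite universe, truly random hashing, and a sketch of $m$ counters with at least polylogarithmic depth and logarithmic width. Decoding time is unrestricted. With exact counters and $B=O(m)$, the Bayes risk is at most $(1+\delta)e^{2B/m}$ times the error of the best $B$-nat summary designed for the prior, plus a negligible term. No prior-oblivious linear sketch with integer coefficients bounded by the universe size can guarantee a better factor. We then suppose that the counters are read through Gaussian noise, and that $e^{O(m)}$ balls at the noise scale cover the support of the prior. In this case we determine the Bayes risk prior by prior. Risk plus noise energy is given by a one-dimensional variational formula, up to factors $1\pm\delta$ in its value and in $m$. No independence, sparsity or exchangeability is assumed.

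## 1 Introduction

The count-min sketch [8] compresses a stream by hashing each token into one counter in each of several rows. Cai, Mitzenmacher and Adams [6] proposed treating these counters as data and reporting a posterior for the true counts. Their approach is attractive because the sketch can be built before anyone has chosen a model.

Two basic questions about it remain. First, how accurate is the posterior? The Dirichlet process analysis of [6] has been extended to Pitman–Yor and Poisson–Kingman priors [9, 4], and Ting [22] estimates the likelihood from the sketch itself. These works use either one row or only the queried counters, and the posterior given several complete rows is considered intractable [5]. Second, what is lost by building the sketch without the prior? Learned sketches [13] use predictions at every update, while recent experiments [24] suggest that a generative prior used only for decoding can work well.

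The closest theory concerns dense Gaussian measurements. Jalal, Karmalkar, Dimakis and Price [14] show, for any prior, that posterior sampling with $O(\log(\text{covering number}))$ measurements attains the covering radius up to a constant factor. Exact risks are given by the replica formula [21, 12], which has been proved for independent coordinates [20, 2] and for certain layered models [7].

Here we answer both questions for the count-min sketch, under the assumptions listed in the abstract. Theorems 1 and 2 identify the worst-case price of ignoring the prior as the factor $e^{2B/m}$. Theorem 3 gives the risk for each prior when the counters are noisy and a covering condition holds. It says that the sketch is as informative, in squared error, as observing every count with independent Gaussian noise at a level determined by the prior. We are not aware of either conclusion in this generality even for Gaussian matrices.

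Section 2 fixes the model. Section 3 studies a single row and derives the comparison with tailored summaries. Section 4 gives the risk formula. The longer proofs are in the appendices.

## 2 The Count-Min Sketch and Its Bayes Risk

Let $\mathcal V$ be a set of $V\ge2$ tokens. A stream of length $M\ge2$ has a count vector $\eta\in\mathcal S=\{\eta\in\mathbb N^{\mathcal V}:\sum_v\eta_v=M\}$. The hash functions $h_1,\dots,h_N:\mathcal V\to[J]$ are truly random, independent of each other and of the stream, and known to the decoder. The $m=NJ$ counters are $c_{n,j}=\sum_{v:h_n(v)=j}\eta_v$. The classical estimate $\min_n c_{n,h_n(v)}$ has error at most $eM/J$ with probability at least $1-e^{-N}$ [8].

The decoder sees $c_{n,j}+\sigma\xi_{n,j}$, where the $\xi_{n,j}$ are independent standard Gaussians and $\sigma\ge0$ is known. The ordinary sketch has $\sigma=0$. Put $\Delta=J\sigma^2$. After subtracting $M/J$ and multiplying by $\sqrt J$, row $n$ reads

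$$Y_n=A_n\eta+\sqrt\Delta\,\xi_n,\qquad (A_nz)_j=\sqrt J\sum_v z_v\big(\mathbb 1[h_n(v)=j]-1/J\big).$$

For an estimate $f\in\mathbb R^{\mathcal V}$, write $\mathcal E(f)=\|\eta-f\|^2+\Delta$. For a prior $\pi$ on $\mathcal S$, define

$$\mathcal R=\mathbb E\,\|\eta-\mathbb E[\eta\mid Y,h]\|^2,\qquad D(B)=\inf_{|\mathcal F|\le e^B}\mathbb E\min_{f\in\mathcal F}\|\eta-f\|^2 .$$

Thus $\mathcal R$ is the Bayes risk of the sketch. The benchmark $D(B)$ is the error of the best summary with $e^B$ states, which may be nonlinear, computed offline, and tailored to $\pi$.

Our positive results assume

$$N\ge C\log M\,\log(MV),\qquad J\ge C\log(NM),\tag{1}$$

where $C$ depends only on the accuracy parameters in each statement.

## 3 Competing with Every Summary

### 3.1 The Information in One Row

It is convenient to treat the noise as an extra coordinate. For $z=(z_0,z_{\mathcal V})\in\mathbb R\times\mathbb R^{\mathcal V}$, let $\bar Az=Az_{\mathcal V}+z_0\xi$. The vector $\tilde f=(\sqrt\Delta,\eta-f)$ then satisfies $\bar A\tilde f=Y-Af$ and $\|\tilde f\|^2=\mathcal E(f)$. Call $z$ *$(K,\kappa)$-flat* if $\|z\|\le K$ and $\|z_{\mathcal V}\|_\infty\le\kappa/\sqrt J$.

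On flat vectors, a row obeys Gaussian bounds even at the scale of large deviations. The proof is a Lindeberg replacement, a method used for related problems by Korada and Montanari [16].

**Lemma 1.** *Let $\phi:\mathbb R^2\to\mathbb R$ have partial derivatives of orders one to three bounded by $Q'$. Let $z,z'$ be $(K,\kappa)$-flat with $\kappa\le1$, and let $(\Gamma,\Gamma')$ be centered Gaussian with covariance equal to the Gram matrix of $z,z'$. Then*

$$\log\mathbb E\exp\sum_{j}\phi\big((\bar Az)_j,(\bar Az')_j\big)\le J\log\mathbb E\,e^{\phi(\Gamma,\Gamma')}+O_{K,Q'}(\kappa J+1).$$

We apply this to $\ell(x)=Q^2(\sqrt{1+x^2/Q^2}-1)$. This function is nonnegative and $Q$-Lipschitz, has bounded higher derivatives, and increases to $x^2/2$ as $Q\to\infty$.

Part (b) of the next lemma drives both main results. It says that a distribution which predicts a fresh row well yields a short list containing a good estimate.

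**Lemma 2.** *For $K\ge1$ and $\gamma\in(0,1)$ there are $Q,\kappa,c,C_0>0$ such that the following hold when $J\ge C_0$.*

*(a) If $z$ is $(K,\kappa)$-flat, the average of $2\ell((\bar Az)_j)$ over the counters of $n$ independent rows is within $\gamma$ of $\|z\|^2$, except with probability $2e^{-cnJ}$.*

*(b) Let $w$ be a finitely supported distribution such that $\tilde f$ is $(K,\kappa)$-flat on its support. From $w$ alone one can draw a list $\mathcal L$ of at most $e^{C_0J}$ points in the convex hull of the support with the following property. For an independent row, put*

$$\rho=\min_{g\in\mathcal L}\mathcal E(g),\qquad L=-\log\sum_fw(f)\,e^{-\sum_j\ell((Y-Af)_j)}.$$

*Except with probability $e^{-cJ}$, either $\rho<1$ or $L\ge\frac J2(1+\log\rho-\gamma)$.*

A few rows suffice to make residuals flat.

**Lemma 3.** *Suppose $J\ge 2$ and $\mathcal E(g)\le r^2$. From $O(\lceil r^2/(Ja^2)\rceil\log(V/p))$ fresh rows one can compute a cube of side $a$ that contains $\eta$ with probability at least $1-p$.*

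*Proof.* The statistic $\frac{\sqrt J}{J-1}(Y-Ag)_{h(v)}$ has mean $\eta_v-g_v$ and variance at most $4r^2/J$. Take a median of means [1] for each $v$ and apply a union bound. $\square$

### 3.2 The Price of Not Knowing the Prior

**Theorem 1.** *Fix $b>0$ and $\delta\in(0,1)$, and assume (1) with $C=C(b,\delta)$. Let $\Delta\ge0$, and let $\mathcal F\subset\mathbb R^{\mathcal V}$ have at most $e^B$ elements, where $B\le bm$. There is a randomized decoder that, for every $\eta\in\mathcal S$, satisfies*

$$\mathcal E(\hat\eta)\le(1+\delta)\,e^{2B/m}\min_{f\in\mathcal F}\mathcal E(f)$$

*with probability at least $1-\delta M^{-3}$. Consequently, with exact counters, every prior satisfies*

$$\mathcal R\le(1+\delta)\,e^{2B/m}D(B)+2\delta/M .$$

The second statement follows by projecting $\hat\eta$ onto the convex hull of $\mathcal S$, whose squared diameter is $2M^2$, and using the optimality of the posterior mean. The factor is best possible.

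**Theorem 2.** *Fix $\beta,\delta>0$. For all large $m$ there is $M\le m^{O_{\beta,\delta}(1)}$ such that the following holds with $V=2m^2$. Consider any random $m\times V$ integer matrix with entries bounded in absolute value by $V$, independent of the stream and known to the decoder. For some prior on $\mathcal S$, the Bayes risk of this linear sketch is at least $(1-\delta)e^{2\beta}(D(\beta m)+1)$.*

### 3.3 Discussion

**Learned sketches.** Subject to (1), about $2B/\log(1+\epsilon)$ ordinary counters come within a factor $1+\epsilon$ of any $B$-nat data structure, for all priors at once. Each counter occupies $O(\log M)$ bits. For squared error, this bounds the memory that can be saved by using a model at update time.

**Point, range and inner product queries.** With exact counters, compute $\hat\eta$ from half of the rows. On each remaining row, $\langle Au,Y-A\hat\eta\rangle/(J-1)$ is unbiased for $\langle u,\eta-\hat\eta\rangle$, with variance $O(\|u\|^2\|\eta-\hat\eta\|^2/J)$. Hence any fixed linear query $\langle u,\eta\rangle$ has expected posterior variance $O(\|u\|^2(D(m)+1)/m)$.

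**An example.** Suppose the tokens are edges on $d$ vertices, drawn independently from $w\otimes w$ for a random probability vector $w$. A net of radius $M^{-1/2}$ gives $D(B)\le2M$ for some $B=O(d\log M)$. With $m\ge B$ counters satisfying (1), each of the $d^2$ counts has root mean squared error $O(\sqrt{M/m})$. The classical guarantee is $O(M/J)$.

## 4 A Formula for the Bayes Risk

Theorem 1 is sharp for the worst prior, but a particular prior may do better. We now assume that

$$\Delta\ge1,\quad\text{and the support of }\pi\text{ is covered by }e^{bm}\text{ balls of squared radius }b\Delta.\tag{2}$$

Every prior satisfies (2) once $\Delta\ge1$ and $\sigma\ge\theta(M/J)\sqrt{(\log V)/N}$, with $b=\max(1,2/\theta^2)$. Indeed, sampling $k=\lfloor m/\log V\rfloor$ tokens shows that $V^k$ balls of squared radius $M^2/k$ cover $\mathcal S$. Priors with more structure allow fainter noise.

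The prior enters the formula only through a denoising problem. Define

$$i_\eta(s)=\mathrm{KL}\Big(\mathcal N(\sqrt s\,\eta,I)\,\Big\|\,\sum_f\pi(f)\,\mathcal N(\sqrt s f,I)\Big),$$

$$P(\tau,s)=\tfrac12\Big(\Delta s-\tau+\tau\log\frac{\tau}{\Delta s}\Big),\qquad \Lambda_\eta(\tau)=\min_{s>0}\{i_\eta(s)+P(\tau,s)\}.$$

Let $s_\eta(\tau)$ be the largest minimizer. Equivalently, it minimizes $2i_\eta(s)+\Delta s-\tau\log s$, so it is nondecreasing in $\tau$.

We first evaluate the marginal likelihood of the whole sketch. Let

$$\varphi_n=\log\frac{p(Y_1,\dots,Y_n\mid\eta,h)}{p(Y_1,\dots,Y_n\mid h)},$$

where rows beyond $N$ are additional independent rows used only in the analysis.

**Proposition 1.** *Fix $b,\epsilon>0$. Under (2), and (1) with $C=C(b,\epsilon)$, every integer $n\in[N/2,2N]$ satisfies $\mathbb E|\varphi_n-\Lambda_\eta(nJ)|\le\epsilon m$.*

The proof interpolates between rows and a Gaussian channel, following the Hamilton–Jacobi viewpoint of Mourrat [19]. That method usually requires the estimation error to concentrate, which fails for general priors. We instead use Lemma 2(b) to obtain the Hamilton–Jacobi inequality for each realization. Comparing nearby depths then gives the risk.

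**Theorem 3.** *Fix $b>0$ and $\delta\in(0,\frac12]$. Under (2), and (1) with $C=C(b,\delta)$,*

$$(1-\delta)\,\mathbb E\frac{m}{s_\eta((1+\delta)m)}\ \le\ \mathcal R+\Delta\ \le\ (1+\delta)\,\mathbb E\frac{m}{s_\eta((1-\delta)m)} .$$

To interpret this, recall that $2i_\eta'(s)$ is the mean squared error at $\eta$ of the Bayes rule that sees every count with independent $\mathcal N(0,1/s)$ noise [23]. At $s=s_\eta(m)$, stationarity says that this error equals $m/s-\Delta$. The two sides of the theorem differ appreciably only where the monotone function $\tau\mapsto\mathbb E[1/s_\eta(\tau)]$ falls steeply, as at a phase transition.

The upper bound also applies to exact counters, since the decoder can add the noise itself. Some restriction like (2) is necessary. As $\Delta\to0$ the formula predicts zero risk for every prior, which is false when the entropy of $\pi$ exceeds $m\log(M+1)$.

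## 5 Conclusions and Future Work

At polylogarithmic depth, the count-min sketch attains the optimal guarantee against tailored summaries in squared error. With noisy counters and condition (2), its Bayes risk reduces to a scalar minimization. Our results do not cover constant depth or the continuous base measure of [6], although the universe enters (1) only through $\log V$. Our decoders can take exponential time. It would be useful to identify priors for which they can be made efficient, and to find conditions under which the lower bound of Theorem 3 extends to exact counters.

# Supplementary Material

## A Proofs for a single row

*Proof of Lemma 1.* For $y\in(\mathbb R^2)^J$ let $F(y)=\exp\sum_j\phi(y_j)$. Fix a token $v$ and put

$$x=\sqrt J(z_v,z'_v),\quad a_j=x\cdot\nabla\phi(y_j),\quad b_j=x^\top\nabla^2\phi(y_j)x,\quad H=\frac1{2J}\sum_j(a_j^2+b_j).$$

The token adds $d_j=x(\mathbb 1[h(v)=j]-1/J)$ to $y_j$. With $\bar a$ the mean of the $a_j$, Taylor's theorem gives

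$$\log\frac{F(y+d)}{F(y)}=a_{h(v)}-\bar a+\tfrac12b_{h(v)}+O(|x|^3+|x|^2/J).$$

Exponentiate, average over $h(v)$, and bound the variance of $a_{h(v)}$ by its second moment. This yields

$$\mathbb EF(y+d)\le F(y)\exp\big(H+O(|x|^3+|x|^2/J)\big).$$

Now let $d'_j=xG_j/\sqrt J$ with independent standard Gaussians $G_j$. Then $\mathbb EF(y+d')/F(y)$ is a product of the $J$ factors $1+(a_j^2+b_j)/(2J)+O(|x|^3J^{-3/2})$, each bounded away from zero by Jensen's inequality. It is therefore at least $\exp(H-O(|x|^3))$.

Both estimates are uniform in $y$. We can thus replace $d$ by $d'$ one token at a time, at a cost of $O(|x|^3+|x|^2/J)$ in the logarithm. Since $|x|\le\sqrt2\kappa$ and $\sum_v|x|^2\le2K^2J$, the total cost is $O(\kappa J+1)$. After all replacements, the $J$ coordinates are independent copies of $(\Gamma,\Gamma')$. $\square$

*Proof of Lemma 2.* Let $\epsilon=\gamma/14$. Choose $Q\ge1$ so that $\int e^{-\ell}\le e^\epsilon\sqrt{2\pi}$ and $|2\mathbb E\ell(aG)-a^2|\le\epsilon/2$ for $0\le a\le K$, where $G$ is standard Gaussian.

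(a) We prove the claim with accuracy $\epsilon$. Gaussian concentration [17] gives $\log\mathbb E\,e^{\pm t(\ell(aG)-\mathbb E\ell(aG))}\le t^2Q^2K^2/2$. Apply Lemma 1 to $\pm t\ell$ with $t=\epsilon/(4Q^2K^2)$. Chernoff's bound has exponent $\epsilon^2/(32Q^2K^2)-O(\kappa+1/J)$ per counter, which is positive for small $\kappa$ and large $J$.

(b) We use greedy approximation [15]. Say that $f$ *improves* $g$ if $\langle\eta-g,f-g\rangle\ge\epsilon$. Let $\theta=\epsilon/(4K^2)$. The convex hull of the support has diameter at most $2K$, so an improving move $g\mapsto g+\theta(f-g)$ lowers $\mathcal E$ by at least $\theta\epsilon$. Hence $k=\lfloor K^2/(\theta\epsilon)\rfloor+1$ consecutive improving moves are impossible.

Put $a=1+\log K$. Draw independent samples $S_1,\dots,S_k$ from $w$, each of size $\lceil e^{(a+1)J}\rceil$. Let $\mathcal L_0$ contain only the mean of $w$, and set

$$\mathcal L_i=\{g+\theta(f-g):g\in\mathcal L_{i-1},\,f\in S_i\},\qquad\mathcal L=\bigcup_{i\le k}\mathcal L_i .$$

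Start from the mean. Whenever the points improving the current $g\in\mathcal L_{i-1}$ have mass above $e^{-aJ}$, the sample $S_i$ contains one, except with probability $\exp(-e^J)$, and we make that move. So, except with probability $k\exp(-e^J)$, we reach some $g\in\mathcal L$ whose improving points have mass at most $e^{-aJ}$.

Fix this $g$ and put $R=\|\tilde g\|\le K$. If $R<1$ then $\rho<1$. Otherwise $u=\tilde g/R$ is a flat unit vector, and every non-improving $f$ satisfies

$$\mu:=\langle u,\tilde f\rangle\ge R-\epsilon/R\ge(1-\epsilon)R.$$

For the Gaussian pair associated with $(u,\tilde f)$, write $\Gamma'=\mu\Gamma+\Gamma''$ with $\Gamma''$ independent of $\Gamma$. Since $\ell(t)\le t^2/2$,

$$\mathbb E\,e^{\ell(\Gamma)-\ell(\Gamma')}\le\frac1{\sqrt{2\pi}}\,\mathbb E\int e^{-\ell(\mu t+\Gamma'')}\,dt\le\frac{e^\epsilon}\mu\le\frac{e^{3\epsilon}}R .$$

Let $Z$ be the contribution of the non-improving points to $e^{-L}$. For small $\kappa$ and large $J$, Lemma 1 gives

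$$\mathbb E\big[Z\,e^{\sum_j\ell((\bar Au)_j)}\big]\le(e^{4\epsilon}/R)^J.$$

By Markov's inequality and part (a) applied to $u$, we get $Z\le\exp(-J(\frac12+\log R-6\epsilon))$ except with probability $e^{-\Omega(J)}$. The improving points contribute at most $e^{-aJ}$, which obeys the same bound. Thus $2L/J\ge1+\log R^2-14\epsilon$, and $R^2\ge\rho$. $\square$

## B Proof of Theorem 1

Let $\beta=B/m$, $e^{2\theta}=1+\delta$, $k=e^{\beta+\theta}$ and $K=2e^{b+\theta}$. Choose $\gamma\le1/6$, depending only on $b$ and $\delta$, such that

$$(1-3\gamma)e^{2\theta}\ge1,\qquad(1-\gamma)(\beta+\theta-4\gamma)>\beta .$$

Take the constants of Lemma 2 for $K$ and $\gamma$. Reserve $\lfloor\gamma N\rfloor$ rows, and call the others *update rows*.

**The decoder.** It maintains exponential weights [18] $w$ on $\mathcal F$, initially uniform. It also maintains a pair $(g,r)$ with $\mathcal E(g)\le r^2$, initially $g=0$ and $r^2=M^2+\Delta$. It works in epochs, and the weights carry over between them.

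At the start of an epoch, if $r<1/2$, it rounds $g$, which recovers $\eta$, and stops. Otherwise it measures all lengths, including $\sqrt\Delta$, in the unit $u=r/k$. Using fresh reserved rows and Lemma 3, it finds a cube of side $\kappa/\sqrt J$ containing $\eta$. Let $\mathcal K$ be the intersection of this cube with the ball of radius $k$ about $g$, and let $\Pi$ be the projection onto $\mathcal K$. Then $\eta\in\mathcal K$, so $\Pi$ never increases $\mathcal E$, and $\tilde f$ is $(K,\kappa)$-flat for all $f\in\mathcal K$.

The decoder takes $\lceil(C_0+1)/c\rceil$ fresh reserved *test rows* for the epoch, and repeats the following steps.

1. Draw the list of Lemma 2(b) for the image of $w$ under $\Pi$. Estimate $\mathcal E$ on the list from the test rows, using Lemma 2(a).
2. If some estimate is at most $(1-2\gamma)k^2$, make that point the new $g$, multiply $r^2$ by $1-\gamma$, and end the epoch.
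3. Otherwise read the next update row and multiply each $w(f)$ by $\exp(L-\sum_j\ell((Y-A\Pi f)_j))$. The weights still sum to one.

When the update rows run out, it returns $g$.

**Failure probability.** If the estimates are accurate to $\gamma$, step 2 preserves $\mathcal E(g)\le r^2$. In the original units, a running epoch has $r^2\ge\max(\Delta,1/4)$, so there are $O(\log M)$ epochs. Each uses $O(\log(MV))$ reserved rows if Lemma 3 is run with $p$ a small multiple of $\delta M^{-4}$. By (1), the reserved rows suffice.

Condition on the history at the start of an epoch, and consider the run in which step 2 is omitted. It agrees with the actual run until the epoch ends, and its lists are independent of the test rows. By Lemma 2, outside an event of probability $Ne^{-\Omega(J)}$, the following hold at every step of this run:

- all test estimates are accurate to $\gamma$;
- the conclusion of Lemma 2(b) holds;
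- the conclusion of Lemma 2(a) holds on the update row for $\Pi f^*$, where $f^*$ minimizes $\mathcal E$ over $\mathcal F$.

Summing over epochs and using (1), the total failure probability is at most $\delta M^{-3}$.

**Accuracy.** Assume there is no failure and the decoder does not stop by rounding. Suppose that $\mathcal E(f^*)\le u^2$ for the final unit $u$. Units only decrease, so $\mathcal E(\Pi f^*)\le1$ in the units of every epoch.

Whenever step 3 is reached, $\rho\ge(1-3\gamma)k^2\ge1$. Thus $\log w(f^*)$ increases by at least

$$\tfrac J2\big(1+\log((1-3\gamma)k^2)-\gamma\big)-\tfrac J2(1+\gamma)\ge J(\beta+\theta-4\gamma).$$

Over at least $(1-\gamma)N$ update rows, the increase exceeds $\beta m=B$. This is impossible, since $w(f^*)$ starts at $e^{-B}$ or more and never exceeds one. Therefore $\mathcal E(g)\le k^2u^2<k^2\mathcal E(f^*)$. $\square$

## C Proofs for the risk formula

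Rescale lengths so that $\Delta=1$. The squared diameter of $\mathcal S$ is still at most $2M^2$. In this appendix, implied constants depend only on $b$, the parameter $\epsilon$ is small, and $C$ is chosen last.

### C.1 Preliminaries

**The variational problem.** We have $P\ge0$, $\partial_\tau P=\frac12\log(\tau/s)$ and $\partial_sP=\frac12(1-\tau/s)$. Since $i_\eta$ is nondecreasing, $s_\eta(\tau)\le\tau$. Using the minimizer at one point as a candidate at the other gives, for $\tau<\tau'$,

$$\log\frac{\tau}{s_\eta(\tau')}\le2\,\frac{\Lambda_\eta(\tau')-\Lambda_\eta(\tau)}{\tau'-\tau}\le\log\frac{\tau'}{s_\eta(\tau)} .\tag{3}$$

Partition the support into at most $e^{bm}$ cells of squared diameter at most $4b$. Call $\eta$ *typical* if its cell has mass at least $e^{-(b+1)m}$. This fails with probability at most $e^{-m}$.

For typical $\eta$, convexity of KL gives $i_\eta(s)\le(b+1)m+2bs$. For $\tau\in[m/4,3m]$ it follows that $P(\tau,s_\eta(\tau))\le\Lambda_\eta(\tau)\le i_\eta(\tau)=O(m)$. Hence

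$$s_\eta(\tau)\ge v_0m\quad\text{for some }v_0=v_0(b)>0.$$

For every $\eta$, the bound $i_\eta(s)\le M^2s$ gives $\Lambda_\eta(\tau)\le\frac\tau2\log(1+2M^2)$ and $\tau/s_\eta(\tau)\le e(1+2M^2)$. By (1), atypical streams therefore contribute negligibly to $\mathbb E\Lambda_\eta$ and to $\mathbb E[m/s_\eta]$.

**A side channel.** Let $W_s=s\eta+Z_s$, where $Z$ is an independent standard Brownian motion in $\mathbb R^{\mathcal V}$. The *data at $(t,s)$* are the first $t$ rows and the path of $W$ up to time $s$. All densities are conditional on the hash functions. Define

$$\varphi(t,s)=-\log\sum_f\pi(f)\frac{p(\text{data}\mid f)}{p(\text{data}\mid\eta)} .$$

Then $\varphi(n,0)=\varphi_n$ and $\mathbb E[\varphi(0,s)\mid\eta]=i_\eta(s)$. Let $\Phi=\mathbb E\varphi$ be the mutual information, and let $\mathsf m(t,s)$ be the Bayes risk given the data. The risk is nonincreasing in both arguments, and $\partial_s\Phi=\mathsf m/2$ [11]. By (2),

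$$s\,\mathsf m(t,s)\le2\Phi(0,s)\le2bm+bs .\tag{4}$$

When new data arrive, $\varphi$ increases by $\log(p_\eta/\bar p)$, where $p_\eta$ is their density given $\eta$ and $\bar p$ is their predictive density. Let $q$ be any density chosen from the old data, the hash functions and independent randomness. Markov's inequality gives the following bounds, as in [3]:

$$\Pr(\text{increase}<-x)\le e^{-x},\qquad\Pr\big(\text{increase}>\log(p_\eta/q)+x\big)\le e^{-x}.\tag{5}$$

**Localization.** Given $\epsilon_0\in(0,\frac14]$, put

$$t_0=2\lceil\epsilon_0N/2\rceil,\qquad r^2=2e^{4b/\epsilon_0}(b+1),\qquad K=3r.$$

Take the constants of Lemma 2 for this $K$ and $\gamma=\epsilon$. Apply Theorem 1 to the first $t_0/2$ rows and the centers in (2), obtaining $g$ with $\mathcal E(g)\le r^2$. Apply Lemma 3 to the next $t_0/2$ rows, obtaining a cube of side $\kappa/\sqrt J$. Let $\mathcal K$ be its intersection with the ball of radius $r$ about $g$. For large $C$,

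$$\Pr(\eta\notin\mathcal K)\le\epsilon M^{-2}.$$

If $\eta\in\mathcal K$, then $\tilde f$ is $(K,\kappa)$-flat for all $f\in\mathcal K$.

For $t\ge t_0$, define $\psi(t,s)$ like $\varphi(t,s)$, but summing only over $f\in\mathcal K$. Then $\psi-\varphi$ is minus the logarithm of the posterior mass of $\mathcal K$. So $\psi\ge\varphi$, and at any given point $\psi\le\varphi+\log2$ except with probability $2\epsilon$. Conditionally on $\eta\in\mathcal K$, the posterior is the one restricted to $\mathcal K$, so (5) also holds for $\psi$ on this event.

Let $\mathcal L_{t,s}$ be the list of Lemma 2(b) for the restricted posterior at $(t,s)$, and let $\rho_{t,s}\ge1$ be its smallest value of $\mathcal E$. Put $H=\lceil C_0/\epsilon\rceil J$. On $\{\eta\in\mathcal K\}$, each of the following fails with probability at most $e^{-c'J}$, for some $c'>0$ depending on $b,\epsilon_0,\epsilon$:

$$\psi(t+1,s)-\psi(t,s)\ge\tfrac J2(\log\rho_{t,s}-2\epsilon),\tag{6}$$

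$$\psi(t+1,s+H)-\psi(t+1,s)\le\tfrac H2(\rho_{t,s}-1+6\epsilon).\tag{7}$$

For (6), the left side is at least $L-\frac12\|\xi_{t+1}\|^2$ because $\ell(x)\le x^2/2$. Apply Lemma 2(b) and the chi-squared tail bound.

For (7), use (5) with $x=\epsilon H$, taking $q$ to be the uniform mixture of Brownian motions with drifts in $\mathcal L_{t,s}$. If $g'$ is the best point of the list, then

$$\log(p_\eta/q)\le C_0J+\tfrac H2(\rho_{t,s}-1)+\langle\eta-g',Z_{s+H}-Z_s\rangle.$$

The last term is a centered Gaussian of variance at most $HK^2$, so it is at most $\epsilon H$ with the required probability.

### C.2 Proof of Proposition 1

**Lower bound in probability.** Localize with $\epsilon_0=\epsilon$. Put $s_0=\epsilon m/K^2$, $\tau_t=(n-t)J+s_0$, and

$$S=\{s_0,s_0+J,s_0+2J,\dots\}\cap[0,3m],\qquad G(t)=\min_{s\in S}\{\psi(t,s)+P(\tau_t,s)\}.$$

By (1), with probability $1-O(\epsilon)$ we have $\eta\in\mathcal K$, and (6) and (7) hold at all $O(N^2)$ pairs with $t_0\le t<n$ and $s\in S$.

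Let $s$ attain $G(t+1)$, and write $\tau=\tau_{t+1}$. We claim that

$$\frac{\tau}{s+H}\le\rho_{t,s}+6\epsilon\le e^{6\epsilon}\rho_{t,s}.$$

If $s+H>3m$, this holds because $\tau\le3m$. Otherwise $s+H\in S$, and minimality gives

$$\psi(t+1,s+H)-\psi(t+1,s)\ge P(\tau,s)-P(\tau,s+H)\ge\frac H2\Big(\frac\tau{s+H}-1\Big),$$

so the claim follows from (7). Using the same $s$ as a candidate for $G(t)$ and applying (6),

$$G(t)-G(t+1)\le\frac J2\Big(2\epsilon-\log\rho_{t,s}+\log\frac{\tau+J}s\Big)\le\frac J2\Big(8\epsilon+\frac J\tau+\frac Hs\Big)\le5\epsilon J .$$

The last step uses $\tau,s\ge s_0$ and that $N$ is large. Summing gives $G(t_0)\le G(n)+10\epsilon m$.

We now bound the two ends. Each bound below holds with probability $1-O(\epsilon)$.

At $t=n$ we have $G(n)\le\psi(n,s_0)$. Apply (5) with a single drift in $\mathcal K$. Since $s_0K^2=\epsilon m$, this gives $\psi(n,s_0)\le\psi(n,0)+\epsilon m$. Thus $G(n)\le\varphi_n+2\epsilon m$.

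At $t=t_0$, (5) gives $\psi(t_0,s)\ge\varphi(t_0,s)\ge\varphi(0,s)-\epsilon m$ for all $s\in S$. As a function of $Z_s/\sqrt s$, the variable $\varphi(0,s)$ has gradient $\sqrt s\,(\eta-\mathbb E[\eta\mid W_s])$. The Gaussian Poincaré inequality [17] and (4) give

$$\mathbb E\big(\varphi(0,s)-i_\eta(s)\big)^2\le s\,\mathsf m(0,s)\le5bm.$$

By Chebyshev's inequality, $\varphi(0,s)\ge i_\eta(s)-\epsilon m$ for all $s\in S$, except with probability $O(1/(\epsilon^2J))$. Hence $G(t_0)\ge\Lambda_\eta(\tau_{t_0})-2\epsilon m$. Finally $0\le nJ-\tau_{t_0}\le2\epsilon m$, so (3) gives $\Lambda_\eta(\tau_{t_0})\ge\Lambda_\eta(nJ)-O(\epsilon m)$ for typical $\eta$.

Altogether, $\varphi_n\ge\Lambda_\eta(nJ)-O(\epsilon m)$ with probability $1-O(\epsilon)$. The negative part of $\varphi_n$ has mean at most one by (5). With the bounds on $\Lambda_\eta$ from C.1, we obtain

$$\mathbb E\big(\Lambda_\eta(nJ)-\varphi_n\big)_+=O(\epsilon m).\tag{8}$$

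**Upper bound in mean.** Let $\tau=nJ$. Classify typical streams by $\lfloor s_\eta(\tau)/(\epsilon m)\rfloor$, and put atypical streams in one further class. Conditioning on the class lowers mutual information by at most $O(\log(1/\epsilon))$. By (2), the mutual information within the atypical class is $O(m)$, so that class is negligible.

Fix a typical class, and let $\Phi$ and $\mathsf m$ refer to the prior conditioned on it. Inequality (4) still holds. Choose $a\in(0,J]$ such that $s_\eta(\tau)-3\epsilon m\le na\le s_\eta(\tau)-2\epsilon m$ throughout the class. Since $\mathbb E\|Az\|^2\le J\|z\|^2$, the Gaussian maximum entropy bound gives

$$\Phi(t+1,s)-\Phi(t,s)\le\tfrac J2\log(1+\mathsf m(t,s))\le\tfrac a2\,\mathsf m(t,s)+P(J,a).$$

Because $\Phi(t,s+a)-\Phi(t,s)\ge\frac a2\mathsf m(t,s+a)$, it follows that

$$\Phi(t+1,s)\le\Phi(t,s+a)+P(J,a)+\tfrac a2\big(\mathsf m(t,s)-\mathsf m(t,s+a)\big).$$

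Set $s=x+(n-t-1)a$, sum over $0\le t<n$, and average over $x\in[\epsilon m,2\epsilon m]$. Each last term has average at most $a^2\mathsf m(t,\epsilon m)/(2\epsilon m)$, so by (4) their total is $O(J/\epsilon^2)$. Since $nP(J,a)=P(\tau,na)$,

$$\Phi(n,0)\le\Phi(0,na+2\epsilon m)+P(\tau,na)+O(J/\epsilon^2).$$

Mutual information is at most the average divergence to any fixed law. So the first term on the right is at most the class average of $i_\eta(na+2\epsilon m)\le i_\eta(s_\eta(\tau))$. Also $P(\tau,na)\le P(\tau,s_\eta(\tau))+O(\epsilon m)$, because $s_\eta(\tau)\ge v_0m$.

Averaging over classes gives $\mathbb E\varphi_n\le\mathbb E\Lambda_\eta(\tau)+O(\epsilon m)$. Together with (8), this proves the proposition after rescaling $\epsilon$. $\square$

### C.3 Proof of Theorem 3

Take $\epsilon$ small in terms of $b$ and $\delta$, and put

$$n_1=\lceil(1-\delta)N\rceil,\qquad n_2=\lfloor(1-\delta/2)N\rfloor,\qquad n_3=\lfloor(1+\delta)N\rfloor.$$

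By Proposition 1 with $\epsilon^2$ in place of $\epsilon$, with probability $1-O(\epsilon)$,

$$|\varphi_n-\Lambda_\eta(nJ)|\le\epsilon m\quad\text{for }n\in\{n_1,n_2,N,n_3\}.\tag{9}$$

**Lower bound.** Let $\hat\eta$ be any estimator based on $N$ rows. We show that, with probability $1-O(\epsilon)$,

$$\mathcal E(\hat\eta)\ge e^{-O(\epsilon/\delta)}\,m/s_\eta((1+\delta)m).\tag{10}$$

For typical $\eta$ this is immediate when $\mathcal E(\hat\eta)>1/v_0$, so consider the other case.

Rows $N+1,\dots,n_3$ contain $m'=(n_3-N)J$ counters. Let $q$ be the uniform mixture of the densities $\prod_n\mathcal N(A_n\hat\eta,\lambda I)$ over the values $\lambda\in\{1,e^\epsilon,e^{2\epsilon},\dots\}$ not exceeding $e^\epsilon/v_0$.

Collision indicators of distinct pairs of tokens are uncorrelated, so $\operatorname{Var}\|Az\|^2\le2J\|z\|^4$. By Chebyshev's inequality, with probability $1-O(\epsilon)$ these rows satisfy

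$$\sum_n\|Y_n-A_n\hat\eta\|^2\le(1+\epsilon)m'\mathcal E(\hat\eta),\qquad\sum_n\|\xi_n\|^2\ge(1-\epsilon)m'.$$

Keep the component of $q$ with $\mathcal E(\hat\eta)\le\lambda\le e^\epsilon\mathcal E(\hat\eta)$. Then (5) gives

$$\varphi_{n_3}-\varphi_N\le\tfrac{m'}2\log\mathcal E(\hat\eta)+O(\epsilon m).$$

By (9) and (3), the left side is at least $\frac{m'}2\log\big(m/s_\eta((1+\delta)m)\big)-2\epsilon m$. This proves (10).

The ratio $m/s_\eta((1+\delta)m)$ is always at least $1/2$, and is at most $1/v_0$ for typical $\eta$. Taking expectations in (10) gives the lower bound.

**Upper bound.** Localize with $\epsilon_0=1/4$, so that $K=O(1)$ and $t_0\le n_1$. Let $\mathcal L$ be the union of the lists $\mathcal L_{t,0}$ for $n_1\le t<n_2$, and let $\rho$ be its smallest value of $\mathcal E$. Sum (6) at $s=0$, then use (9) and (3). With probability $1-O(\epsilon)$,

$$\frac{(n_2-n_1)J}2(\log\rho-2\epsilon)\le\varphi_{n_2}-\varphi_{n_1}+\log2\le\frac{(n_2-n_1)J}2\log\frac m{s_\eta((1-\delta)m)}+3\epsilon m .$$

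The list $\mathcal L$ is computed from the first $n_2$ rows and has at most $Ne^{C_0J}$ points. On $\{\eta\in\mathcal K\}$, Lemma 2(a) applied to the remaining $N-n_2\ge\delta N/2$ rows estimates $\mathcal E$ to within $\epsilon$ on all of them, except with probability $\epsilon$. Let $\hat\eta$ be the point with the smallest estimate, or any point of $\mathcal S$ if the lists are undefined. With probability $1-O(\epsilon)$,

$$\mathcal E(\hat\eta)\le e^{O(\epsilon/\delta)}\,m/s_\eta((1-\delta)m).$$

On the remaining event, $\mathcal E(\hat\eta)\le K^2$ if $\eta\in\mathcal K$, and $\mathcal E(\hat\eta)\le2M^2+1$ otherwise. These cases add $O(\epsilon)$ to the mean. Since $m/s_\eta((1-\delta)m)\ge1$ and $\mathcal R+1\le\mathbb E\,\mathcal E(\hat\eta)$, the upper bound follows. $\square$

## D Proof of Theorem 2

Fix a small $\epsilon>0$. Let $d=m^2$ and $m'=\lceil(1+\epsilon)m\rceil$, and define $\nu$ by $\frac{m'}2\log(1+\nu)=(\beta-\epsilon)m$. Put

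$$H=\lceil(2V^2)^{1/\epsilon}\rceil,\qquad r=d^2H,\qquad\omega=rd^5.$$

Draw $T=\lfloor e^{\beta m}\rfloor$ independent codewords $f_u\sim\mathcal N(0,\nu\omega^2I_d)$. Let $X=f_U+\omega Z$, with $U$ uniform and $Z$ standard Gaussian. Obtain $x$ by rounding $X$ coordinatewise and clipping to $[-\omega d,\omega d]^d$. Set $\eta=(\omega d\mathbf 1+x,\ \omega d\mathbf 1-x)$, a stream of length $M=2\omega d^2$.

Each codebook defines a prior, and the clipped codewords show that

$$D(\beta m)\le2d(\omega+\tfrac12)^2 .\tag{11}$$

The sketch is equivalent to $Gx$ for an integer $m\times d$ matrix $G$ with entries bounded by $2V$. We fix $G$ and bound the risk averaged over the codebook.

**A Gaussian problem.** Let $\Pi$ be an orthogonal projection of rank $m'$ that does not depend on the codebook. Given the codebook and $\Pi X$, the posterior weights $p_u$ of $U$ depend only on $\Pi X$ and the $\Pi f_u$. They are therefore independent of $(I-\Pi)Z$ and of all the $(I-\Pi)f_u$. The minimum mean squared error for $X$ is thus at least

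$$(d-m')\,\omega^2\big(1+\nu(1-2\,\mathbb Ep_U)\big).$$

Let $q$ be the centered Gaussian density of variance $(1+\nu)\omega^2$ on the range of $\Pi$, and let $\bar p$ be the density of $\Pi X$ given the codebook. Then

$$p_U=\frac1T\cdot\frac{p(\Pi X\mid f_U)}{q(\Pi X)}\cdot\frac{q(\Pi X)}{\bar p(\Pi X)} .$$

The logarithm of the middle factor has mean $(\beta-\epsilon)m$ and variance $O(m)$. The last factor has mean one. Hence $\mathbb Ep_U\to0$, and the error is at least $(1-o(1))(1+\nu)d\omega^2$.

**Passing to integers.** We adapt the lifting idea of [10]. Siegel's lemma states that $m$ homogeneous equations in $k>m$ unknowns, with integer coefficients bounded by $a\ge1$, have a nonzero integer solution bounded by $(ka)^{m/(k-m)}$. So any $m'$ coordinates support a nonzero integer vector in $\ker G$ with entries bounded by $H$.

Given fewer than $d-m'$ independent vectors of this kind, we can find another that vanishes on a set of their pivot coordinates. We thus obtain $d-m'$ independent ones. Let $\Pi$ project onto their orthogonal complement, so that $G=G\Pi$.

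Define a second rounding $x'$ of $X$. Take the point of the lattice $\Pi\mathbb Z^d$ nearest to $\Pi X$, and let $x'$ be its preimage in $\mathbb Z^d$ nearest to $X$. Then $Gx'$ is a function of $\Pi X$, and

$$\|x'-X\|\le\tfrac12\sqrt d+\tfrac12d^{3/2}H\le r.$$

Both roundings commute with integer translations almost everywhere. Their cells therefore have volume one, and each cell lies within distance $r$ of its lattice point. Given $f_U$, the density of $X$ varies by a factor $1+O(rd/\omega)=1+O(d^{-4})$ over any ball of radius $r$ centered within $2\omega d$ of $f_U$. Larger deviations, and clipping, have exponentially small probability.

It follows that $x$ and $x'$, taken jointly with the codebook, are within total variation $O(d^{-4})$. Squared errors in the clipping cube are at most $4\omega^2d^3$, so this changes the risk by $o(d\omega^2)$. The clipped $x'$ is also within mean squared distance $o(d\omega^2)$ of $X$.

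Applying the Bayes estimator of $x$ to $Gx'$ therefore gives an estimator of $X$ from $\Pi X$ and the codebook. Its root mean squared error exceeds the root Bayes risk for $x$ by at most $o(\omega\sqrt d)$. By the Gaussian bound, the Bayes risk for $\eta$ is at least $(1-o(1))\,2(1+\nu)d\omega^2$.

This holds uniformly in $G$, so some fixed codebook attains it for the random matrix. Comparing with (11), and using $1+\nu=e^{2(\beta-\epsilon)m/m'}$, proves the theorem for small $\epsilon$. $\square$
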